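# THE ADAPTIVE INVERSE SCALE SPACE METHOD TAKES SUPERLINEARLY MANY STEPS ON TYPICAL GAUSSIAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of steps of the adaptive inverse scale space method for $\ell^1$-minimization. The matrix is Gaussian with $m$ rows and proportionally many columns. The signal is fixed in advance, and its entries are at most a constant times the root mean square of the data. We prove that, with probability tending to one, the method takes at least $m^{1+c}$ steps for an absolute constant $c>0$. This holds at every fixed sampling ratio, with or without Gaussian noise.

The additional steps are caused by indices that enter and leave the support many times, like an integrated Brownian motion at a wall. The result is asymptotic, our value of $c$ is very small, and we prove no upper bound.

## 1. Introduction

Sparse solutions of $Au=f$, with $A\in\mathbb R^{m\times n}$, are commonly found by minimizing $\|u\|_1$ among all solutions. One way to do so is to follow the inverse scale space flow [4]

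$$\partial_tp(t)=A^T(f-Au(t)),\qquad p(t)\in\partial\|u(t)\|_1,\qquad p(0)=0. \tag{1.1}$$

Burger, Möller, Benning and Osher [5] showed that (1.1) can be integrated exactly. The function $u$ is piecewise constant, and each of its finitely many jumps requires one small nonnegative least-squares problem. This is the adaptive inverse scale space (aISS) method. Its iterates are also the saddles visited by a diagonal linear network with vanishing initialization [13, 2].

The finiteness proof in [5] counts sign patterns and gives an exponential bound. Its authors expect few steps with small supports in reasonable situations, and confirm this for signals with one or two nonzero entries. The natural benchmark is a linear number of steps. Orthogonal matching pursuit (OMP) recovers $s$-sparse signals in $O(s)$ steps under a restricted isometry condition [16], and linear behaviour is observed for the homotopy method [7]. Support recovery along (1.1) is studied in [12] under an irrepresentable condition. Exponential examples are known for the Lasso path [10] and for the related gravitational method [11], but they use specially constructed inputs.

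In this paper we show that aISS misses the linear benchmark on *typical* inputs. For a Gaussian matrix with $n$ proportional to $m$, and a fixed signal that is not concentrated on few entries, it takes at least $m^{1+c}$ steps with high probability. An example is a $\pm1$ signal with $\beta m$ nonzero entries and small fixed $\beta$, which both $\ell^1$-minimization and OMP recover. To our knowledge this is the first lower bound of polynomially superlinear order for aISS in this model.

The reason is the memory in $p$. Every entering column slightly changes the correlation of the residual with all other columns. This correlation therefore resembles a Brownian motion, and $p_i$ resembles its integral, reflected at $\pm1$. Such a process returns to the wall many times whenever it arrives there slowly. The rate is governed by the persistence exponent $1/4$ of Sinai [14].

The difficulty is that an index also feels its own past through the other indices. This feedback could suppress the returns, and it has to be controlled on polynomially small time scales. We use the Gaussian conditioning technique of Bolthausen [3] and Bayati and Montanari [1], with a growing number of iterations as in [9], to obtain a scalar model of dynamical mean-field type (cf. [6]). We study it at an early time, when only a polynomially small fraction of the indices has left the support. The main work consists of two estimates for the feedback, one in quadratic variation and one in total variation.

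Section 2 states the result and two facts about the flow. Section 3 introduces the scalar model, and Section 4 analyzes its memory and local structure. In Section 5 we compare the model with the flow and count the steps.

## 2. The aISS flow for Gaussian data

### 2.1. The main result

We use the following facts from [5]. We say that $i$ *enters* when $|p_i|$ reaches $1$ from below. The steps of aISS are the times at which some index enters. Between them, $u$ minimizes $\|Au-f\|$ subject to $p\in\partial\|u\|_1$. In particular $\|f-Au\|\le\|f\|$ and $\|Au\|^2=\langle f,Au\rangle$. With $\bar U(t)=\int_0^tu$ we have $p=A^T(tf-A\bar U)$.

Fix $\kappa\ge1$. Let $A$ have independent $N(0,1/m)$ entries and let $e\sim N(0,I_m)$ be independent of $A$. Let $\hat u\in\mathbb R^n$ and $\eta\ge0$ be deterministic and not both zero. We assume

$$\kappa^{-1}\le \frac nm\le\kappa,\qquad f=A\hat u+\eta e,\qquad \|\hat u\|_\infty\le\kappa\Big(\frac{\|\hat u\|^2}{m}+\eta^2\Big)^{1/2}. \tag{2.1}$$

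**Theorem 1.** *Assume (2.1) and let $c=10^{-5}$. With probability tending to one as $m\to\infty$, uniformly in $n,\hat u,\eta$, the aISS method takes at least $m^{1+c}$ steps. These steps occur while only $o(m)$ distinct indices have entered and $\|f-Au(t)\|\ge(1-o(1))\|f\|$.*

Thus the bound also holds if the method is stopped once the residual has decreased by a fixed factor.

Scaling $f$ only rescales time, so we assume $\|\hat u\|^2/m+\eta^2=1$. We represent the noise by $m$ further Gaussian columns with coefficients $\hat u_i=\eta$, $n<i\le n+m$. These indices are *frozen*: they never enter. Then $f=\hat A\hat u$ for the enlarged matrix $\hat A$, with $\sum_i\hat u_i^2=m$ and $|\hat u_i|\le\kappa$.

From now on, constants $C,c$ and $o(1)$ terms depend only on $\kappa$.

### 2.2. Two properties of the flow

With probability tending to one, $\|A\|\le C$ and $\|f\|^2=(1+o(1))m$. Moreover, all submatrices with $o(m)$ columns have singular values in $[1/2,2]$; see [8, Chapter 9].

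**Lemma 1.** *Let $T=o(1)$. With probability tending to one, only $o(m)$ indices enter up to time $T$, and $\|u(t)\|+\|Au(t)\|=o(\sqrt m)$ for $t\le T$.*

*Proof.* The set $S$ of these indices satisfies
$$|S|\le\sum_i\sup_{t\le T}p_i(t)^2\le T\int_0^T\|\partial_tp\|^2\,dt\le CT^2m.$$
Given $f$, the vector $A^Tf$ is the sum of a vector with bounded entries and a Gaussian vector with bounded covariance. Hence $\|A_S^Tf\|=o(\sqrt m)$ uniformly over sets of size $o(m)$. Now use $\|u\|^2\le4\|Au\|^2=4\langle A_S^Tf,u\rangle$. ∎

We will count entries, so we need to know that they belong to different steps.

**Lemma 2.** *Almost surely the following holds. Suppose that $i$ enters at time $t^*$ and that fewer than $m/\kappa^2$ indices enter up to $t^*$. Suppose also that for some $s<t^*$ and some index $l$,*
$$|p_i|<1\text{ on }[s,t^*),\qquad |p_l|<1\text{ on }[0,s],\qquad p_l>-1\text{ on }[0,t^*],\qquad \bar U_l(t^*)>0.$$
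*Then no other index enters at $t^*$.*

*Proof.* Fix the set $S$ of indices entering up to $t^*$. Until then the flow is determined by $(H,b)=(A_S^TA_S,A_S^Tf)$. This pair has a density, since $\hat u$ has a nonzero entry outside $S$. Fix also $i$, $l$ and the sequence of sign patterns and entering indices up to $t^*$. The pairs violating the claim then form a semialgebraic set, and it suffices to show that it has no interior point.

Add a small $\theta$, with the sign of $p_i(t^*)$, to $H_{il}$ and $H_{li}$. Replace the bound $|p_l|\le1$ by $|p_l|\le1-\theta\bar U_i(s)$, which amounts to rescaling column $l$. For the same function $u$, only two components of $p$ change. They become $p_l-\theta\bar U_i$ and $p_i-\theta\bar U_l$.

The function $\bar U_i$ is constant on $[s,t^*]$, and $\bar U_l$ vanishes on $[0,s]$. So the same $u$ solves the perturbed problem up to $t^*$, with the same earlier steps. At $t^*$ the other index still enters, but $i$ does not. ∎

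## 3. A scalar model of the flow

### 3.1. Notation

We set
$$\varepsilon=m^{-1/2500},\quad L=\log(1/\varepsilon),\quad h=\varepsilon^{50},\quad\delta=h^3,\quad t_k=kh,\quad \bar T=(\log L)^{-1/4},\quad \rho_*=\frac1{2L}.$$
Let $\tau$ be $\varepsilon^{4.2}$ rounded to a multiple of $h$. We write $x\lesssim y$ for $x\le\varepsilon^{-o(1)}y$.

A *particle* is an index $i\le n+m$ together with independent standard normal variables $g_1,g_2,\dots$ Let $\mu$ be $1/m$ times the counting measure in $i$, times the Gaussian law. Its integral, inner product and norm are $\mathbb E$, $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$. Thus $\|\hat u\|_\mu=1$. Let $\mathcal F_k$ be generated by $i,g_1,\dots,g_k$.

An event is *negligible* if its measure is $O(\varepsilon^C)$ for every $C$. A *Gaussian variable* $\xi$ is a deterministic linear combination of the $g_k$. It satisfies $|\xi|\le L\,\mathrm{sd}(\xi)$ off a negligible event.

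Put $\mathcal PF=\sum_k\mathbb E[Fg_k]g_k$. Suppose that $\mu(B)\le\pi\le1/2$ and that $F$ vanishes off $B$. Gaussian tails and duality give

$$\|1_B\xi\|_\mu\le C\sqrt{\pi\log(1/\pi)}\,\mathrm{sd}(\xi),\qquad \mathrm{sd}(\mathcal PF)\le C\sqrt{\pi\log(1/\pi)}\,\|F\|_\mu. \tag{3.1}$$

Sequences vanish at $k=0$ unless stated otherwise. We write $\dot F_k=(F_k-F_{k-1})/h$ with $\dot F_0=0$, and $\Delta F$ for an increment. Taking suprema over deterministic partitions of an index interval $I$, we define
$$\mathrm{Var}_I(F)^2=\sup\sum|\Delta F|^2,\qquad Q(F)=\sup\sum\|\Delta F\|_\mu^2.$$
If $I$ is omitted, it is the whole range. Splitting increments into dyadic ones, as in the Rademacher–Menshov inequality, bounds $\mathrm{Var}(F)^2$ by $CL$ times the sum of all squared dyadic increments. Hence, for Gaussian sequences $\xi$ and $\varepsilon\le\pi\le1/2$ with $\mu(B)\le\pi$,

$$\mathbb E\,\mathrm{Var}(F)^2\lesssim Q(F),\qquad \mathbb E\,1_B\mathrm{Var}(\xi)^2\lesssim\pi Q(\xi). \tag{3.2}$$

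Finally, $\mathrm{shrink}(y,a)=\mathrm{sign}(y)(|y|-a)_+$.

**Lemma 3.** *Let $a_k>0$, $U_k=U_{k-1}+\mathrm{shrink}(y_k-U_{k-1},a_k)$ and $V_k=\mathrm{shrink}(y_k,a_k)$. Then $|\dot U_k|,|\dot V_k|\le|\dot y_k|+|\dot a_k|$ and*
$$\mathrm{Var}(\dot U)+\mathrm{Var}(\dot V)\le C\big(\mathrm{Var}(\dot y)+\mathrm{Var}(\dot a)\big).$$

*Proof.* By symmetry it suffices to treat $x=(\dot U)_+$ and the difference quotient $x$ of $(y-a)_+$. In both cases $x_k=\theta_kw_k$, where $w=\dot y-\dot a$ and $\theta_k\in[0,1]$. Moreover, $\theta$ is monotone on every maximal interval on which $w$ has constant strict sign.

Let $m_r$ be the maximum of $|w|$ on the $r$-th such interval. Comparing with the value just before that interval gives $\sum m_r^2\le\mathrm{Var}(w)^2$. An increment within the interval satisfies $|\Delta x|\le|\Delta w|+m_r|\Delta\theta|$. Every other increment is at most twice the oscillation of $w$ between its endpoints. Summing squares proves the claim. ∎

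### 3.2. The model

Let $D$ be the delay, $(DF)_k=F_{k-1}$. We define recursively functions $O_k,\xi_k,U_k,V_k$ of the particle, numbers $a_k,\rho_k$, and a deterministic lower triangular matrix $\nu$.

First, put

$$O=(1+D\nu)^{-1}(t\hat u-DU)=b\hat u-DU+N, \tag{3.3}$$

where
$$b=(1+D\nu)^{-1}t,\qquad N=KU,\qquad K=D\nu(1+D\nu)^{-1}D.$$
Let $\xi_k$ be the Gaussian variable in $g_1,\dots,g_k$ given by the Cholesky factor of
$$\mathrm{Cov}(\xi_k,\xi_l)=\langle O_k,O_l\rangle_\mu+\delta^21_{k=l}.$$
Put $\sigma_k=\mathrm{sd}(\xi_k)$ and $Y_k=b_k\hat u+\xi_k$. Let $a_0=1$, and determine $a_k\in[1,2]$ and $\rho_k$ from
$$\rho_k=\mu(i\le n,\ |Y_k|>a_k),\qquad a_k(1-\rho_k)=1.$$
Finally, set

$$U_k=U_{k-1}+\mathrm{shrink}(Y_k+N_k-U_{k-1},a_k),\quad V_k=\mathrm{shrink}(Y_k,a_k),\quad \nu_{kl}=\mathbb E\frac{\partial(U_k-V_k)}{\partial\xi_l}. \tag{3.4}$$

For frozen particles $U=V=0$, and all events involving the walls $\pm a_k$ refer to $i\le n$. The functions in (3.4) are piecewise linear in $\xi$, and ties have measure zero because $\delta>0$.

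The sequence $U$ models $\bar U_i$, and $N$ is the feedback from the particle's own past. The sequence $V$ is a memoryless comparison process.

Let $|b_k|,\sigma_k\le2t_k\le2\bar T$. The Gaussian tail defining $\rho_k$, and its derivatives up to order two in $(b_k,\sigma_k^2,a_k)$, are then $O(e^{-1/(64t_k^2)})$. So $a_k$ is a well-defined smooth function of $(b_k,\sigma_k^2)$, with first and second derivatives $o(1)$. If $|\dot b|,\mathrm{sd}(\dot\xi)\le2$, it follows that $\dot a,\dot\rho=o(1)$. For increments from $j$ to $j'$,

$$|\Delta\dot a|\le o(1)\big(|\mathrm{Cov}(\xi_j,\Delta\dot\xi)|+|\Delta\dot b|\big)+C\Delta t. \tag{3.5}$$

Put $Z^\pm=\pm Y-a$. A *crossing* is a sign change of $Z^+$ or $Z^-$. Let $\mathcal E_k$ be the event of a crossing up to step $k$. Before its first crossing a particle has $U=V=N=0$. With $\zeta_j=\xi_j-t_j\dot\xi_j$ we have

$$t_j\dot Z_j^\pm=Z_j^\pm+1\mp\zeta_j+O(\bar T). \tag{3.6}$$

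The same holds with $t_{j-1}\dot Z_j^\pm$ on the left and $Z_{j-1}^\pm$ on the right. Define
$$\Xi_k=\Big\{\max_{j\le k}|\zeta_j|\ge1-\sqrt{\bar T}\Big\},\qquad \mathcal I_k=\Xi_k\cup\Big\{\max_{j\le k}|\dot N_j|>1\Big\}.$$
By (3.6), off $\Xi_k$ each of $Z^\pm$ increases with speed greater than $2$ once it exceeds $-1/L$. There is then at most one crossing. Off $\mathcal I_k$ the particle stays at the wall after this crossing, so $R:=U-V-N$ vanishes up to step $k$. We call the particles in $\mathcal I_k$ *irregular*.

Let $\mathcal T$ be the linear map $\xi_l\mapsto O_l$. It satisfies $\|\mathcal T\xi\|_\mu\le\mathrm{sd}(\xi)$. Gaussian integration by parts gives $\mathcal P(U_k-V_k)=\sum_l\nu_{kl}\xi_l$. Hence (3.3) yields

$$M:=(b-t)\hat u+N=-D\mathcal T\mathcal P(N+R), \tag{3.7}$$

$$\dot O_{j+1}=\hat u-\dot V_j+\Theta_j,\qquad \Theta_j:=\dot M_{j+1}-\dot N_j-\dot R_j. \tag{3.8}$$

For intervals $I$ of positive indices put $\omega(I)=\mathbb E\,\mathrm{Var}_I(\Theta)^2+\mathrm{Var}_I(\dot b)^2$. This function is superadditive. We write $I^+$ for $I$ extended by $2L$ steps to the left.

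### 3.3. A priori estimates

**Proposition 1.** *The model is well defined up to the first index $d$ with $\rho_d\ge\rho_*$, and $T:=t_d\le\bar T$. Up to this index the following hold.*

(a) *$\mathrm{sd}(\dot\xi_j)$, $\sigma_j/t_j$ and $\dot b_j$ are $1+o(1)$. Moreover, $\mu(\mathcal E_d)=o(1)$ and $\|\dot U_j\|_\mu+\|\dot O_j\|_\mu\le C$.*

(b) *$\mu(\mathcal I_d)\lesssim\varepsilon$. For $h\le x\le1/4$ and $t_k\le2t_j$,*
$$\mu(\mathcal I_d,\ |\dot Z_j^\pm|\le x)\lesssim\varepsilon x+\varepsilon^2,\qquad \mu(\Xi_k,\ |Z_j^\pm|\le x)\lesssim\varepsilon x.$$

(c) *$\mathbb E\,\mathrm{Var}(\dot N)^2\lesssim\varepsilon^2$, and $\omega\lesssim\varepsilon$ on the whole range. For increments over an interval $I$ starting after step $2L$,*
$$\mathrm{sd}(\Delta\dot\xi)^2+|\Delta\dot a|^2\lesssim\Delta t+\omega(I^+).$$

(d) *$\Xi_k$ is negligible if $t_k\le L^{-1/4}$. If $\rho_j=(1+o(1))\rho_*$, then $\mu(Z_j^+>0>\dot Z_j^+)\gtrsim\varepsilon$.*

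*Proof.* We argue by induction. Assume $t_{k+1}\le\bar T$ and, for $j\le k$, that $|\dot b_j|,\mathrm{sd}(\dot\xi_j)\le2$ and $\rho_j<\rho_*$. Assume also $\pi:=\max(\varepsilon,\mu(\mathcal I_k))\le\sqrt\varepsilon$. Then $\mu(\mathcal E_k)\le\rho_*+\pi=o(1)$. Below, $M,N,b,O,\xi$ are considered up to step $k+1$, and $U,V,R$ up to step $k$.

*First part: the feedback.* The sequence $N$ vanishes off $\mathcal E_k$, and $\hat u$ has norm at least $1/2$ off $\mathcal E_k$. Therefore $Q(\dot N)+Q(\dot b-\dot t)\le CQ(\dot M)$. Since $R$ vanishes off $\mathcal I_k$, (3.7) and (3.1) give
$$Q(\dot M)\le o(1)Q(\dot N)+\varepsilon^{-o(1)}\pi Q(\dot R).$$
Lemma 3, (3.2) and (3.5) give $Q(\dot R)\lesssim\pi(1+Q(\dot\xi))+Q(\dot M)$. Together,

$$Q(\dot R)+Q(\Theta)\lesssim\pi(1+Q(\dot\xi)),\qquad Q(\dot M)\lesssim\pi^2(1+Q(\dot\xi)). \tag{3.9}$$

*Second part: the Gaussian field.* Let $J_j=\{|Y_j|>a_j\}$. For the increment from $j$ to $j'$,

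$$\Delta\dot V=1_{J_j}\big(\Delta\dot Y-\mathrm{sign}(Y_j)\Delta\dot a\big)+F, \tag{3.10}$$

where $F$ vanishes unless there is a crossing in $[j,j']$. Off a negligible event, $|F|\le CL$, and a crossing at step $l$ forces $|Z_l^\pm|\le CLh$. The density of $Y_l$ near the walls is bounded, so $\|F\|_\mu^2\lesssim\Delta t$. By (3.8), (3.1) and (3.5),

$$\mathrm{sd}(\dot\xi_{j'+1}-\dot\xi_{j+1})\le o(1)\,\mathrm{sd}(\Delta\dot\xi)+\varepsilon^{-o(1)}\sqrt{\Delta t}+|\Delta\dot b|+\|\Delta\Theta\|_\mu. \tag{3.11}$$

Summing squares and using (3.9) gives $Q(\dot\xi)\lesssim1$. Hence $Q(\Theta)\lesssim\pi$ and $Q(\dot M)\lesssim\pi^2$. Also $\|\dot V_j\|_\mu=o(1)$ by (3.1), so (3.8) gives $\|\dot O_j-\hat u\|_\mu=o(1)$. This proves (a) up to step $k+1$.

*Third part: the variance of $\zeta$.* By (3.8), $O_j-t_j\dot O_j$ equals $-(V_{j-1}-t_{j-1}\dot V_{j-1})$ up to an error of norm $O(\varepsilon^{1/5})$. By (3.6), apart from the crossings at step $j-1$, the bracket equals $1_{J_{j-1}}(\zeta_{j-1}\mp1+o(1))$. Using (3.1) again,

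$$\mathrm{sd}(\zeta_j)=(1+o(1))\sqrt{\rho_{j-1}}+o(1)\,\mathrm{sd}(\zeta_{j-1})+O(\varepsilon^{1/5}). \tag{3.12}$$

Thus $\max_{l\le j}\mathrm{sd}(\zeta_l)\le(1+o(1))\max_{l<j}\sqrt{\rho_l}+O(\varepsilon^{1/5})$. This is at most $(1+o(1))\sqrt{\rho_*}$, and it is $o(t_j)$ if $t_j\ge1/L$.

*Fourth part: irregular particles.* Since $Q(\dot\xi)\lesssim1$, the indices split into $\varepsilon^{-o(1)}$ intervals on which the increments of $\zeta$ have standard deviation $O(L^{-2})$. A union bound over one index from each interval gives
$$\mu(\Xi_{k+1})\lesssim e^{-(1-o(1))/(2\rho_*)}\lesssim\varepsilon.$$
Moreover, $\mu(\max|\dot N|>1)\lesssim\pi^2$ by (3.2). So $\mu(\mathcal I_{k+1})\lesssim\varepsilon$, which closes the induction. Since $\rho_j\ge e^{-C/t_j^2}$, the level $\rho_*$ is reached before $\bar T$.

We may now take $\pi\lesssim\varepsilon$ in the estimates above. This gives the first two claims of (c). The third follows by iterating (3.11) $\lfloor L\rfloor$ times and using (3.5).

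For (b), condition on $\dot\xi_j=O(1)$, or on $\xi_j=O(1)$ with $t_j\ge1/L$. The relevant $\zeta_l$ then have means $o(1)$ and no larger variances, so the union bound still applies. The conditioning variables have bounded densities in the ranges considered. For $t_j<1/L$, the event $|Z_j^\pm|\le1/4$ is negligible.

The first claim of (d) follows from (3.12) and $\rho_l\le Ce^{-1/(64t_l^2)}$. For the second, the same bound gives $t_j^{-2}\le C\log L$, so $\mu(0<Z_j^+<1/L)\gtrsim1$. The correlation of $\zeta_j$ and $\xi_j$ is $o(1)$. Indeed, $O_j/t_j$ is close to the bounded function $\hat u$, while $O_j-t_j\dot O_j$ is essentially supported on a set of measure $o(1)$. Given $0<Z_j^+<1/L$, the variable $\zeta_j$ therefore has mean $o(1)$ and variance $(1+o(1))\rho_*$. By (3.6), $\dot Z_j^+<0$ has conditional probability $\varepsilon^{1+o(1)}$. ∎

A crossing other than the first one implies $\Xi_j$. By (b),

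$$\mu(\text{a crossing other than the first occurs at step }j)\lesssim\varepsilon h. \tag{3.13}$$

## 4. Further analysis of the model

### 4.1. The memory kernel

For a causal linear map $F$ on sequences, let $F(k,l)$ be its matrix acting on difference quotients, and let $\|F\|_*=\max_l\sum_k|F(k,l)|$. For an interval $I$ of steps put
$$[F]_I=\max_{l\in I}\sum_{k\in I}\min\big(1,(k-l)h/\tau\big)\,|F(k,l)|.$$
This measures the part of $F$ that is not instantaneous. The weight is subadditive, so $[FG]_I\le[F]_I\|G\|_*+\|F\|_*[G]_I$. We divide $[0,T]$ into *blocks* of duration $4\varepsilon^{5/4}$.

**Proposition 2.** (a) *We have $\|\nu\|_*+\|K\|_*\lesssim\varepsilon$. There are numbers $\alpha_k$ with $h\sum\alpha_k\lesssim\varepsilon$ such that, off a negligible event,*
$$|\dot N_k|\le\sum_l|K(k,l)||\dot U_l|\le\alpha_k.$$
*The fourth moments of $U_k$ and $O_k$ are bounded.*

(b) *The sum of $[K]_I$ over all blocks $I$ is $\lesssim\varepsilon^{1/4}$.*

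*Proof.* Call step $k$ a *contact* if $\dot U_k\ne0$. Let $\Phi$ be the derivative of the map $y\mapsto U$ in Lemma 3, at $y=Y+N$. It moves an increment at step $l$ to the first contact at or after $l$, so $\|\Phi\|_*\le1$. Let $\Phi^0$ be the derivative of $Y\mapsto V$. Its norm is at most one plus the number of crossings. We have $\Phi=0$ off $\mathcal E_d$ and $\Phi=\Phi^0$ off $\mathcal I_d$. The chain rule gives

$$\nu=\mathbb E\,1_{\mathcal I_d}(\Phi-\Phi^0)+\mathbb E\,\Phi K\Phi(1-K\Phi)^{-1}. \tag{4.1}$$

By (3.13), the first term has norm $\lesssim\varepsilon$. If $\|K\|_*\le1/2$, the second has norm $o(1)\|K\|_*$. The rows of $K$ up to $k$ depend only on the earlier rows of $\nu$. Induction on $k$ therefore gives the first claim.

By Lemma 3, $|\dot U|\le|\dot Y|+|\dot a|+|K||\dot U|$ componentwise, where $|K|$ has entries $|K(k,l)|$. So we may take $\alpha=CL|K|(1-|K|)^{-1}\mathbf 1$. The same inequality gives $|U_k|+|O_k|\le C(1+h\sum_j|\dot\xi_j|)$. This proves (a).

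For (b), let $\pi_I$ be the measure of the irregular particles for which $I$ contains both contacts and non-contacts. Let $c_I$ be the integral over $\mathcal I_d$ of the number of crossings in $I$. Without such a change, the restriction of $\Phi$ to $I$ is zero or the identity. The same holds for $\Phi^0$ without a crossing. Regular particles change status only at their crossing, which lies in $I$ with measure $\lesssim\varepsilon^{5/4}$. Hence (4.1) gives
$$[\nu]_I\le\pi_I+c_I+o(1)[K]_I+\varepsilon^{1-o(1)}(\pi_I+\varepsilon^{5/4}).$$
Also $[K]_I\le C[\nu]_I+Ch/\tau$. Thus $[K]_I\lesssim\pi_I+c_I+\varepsilon^2$. Since $\sum_Ic_I\lesssim\varepsilon$, it remains to show that $\sum_I\pi_I\lesssim\varepsilon^{1/4}$.

Runs of contacts begin and end alternately. So the number of blocks with a change is at most one plus twice the number of blocks in which a run ends. At such an end, one of $\dot Z^\pm\pm\dot N$ changes sign. We enlarge each block by its preceding step and distinguish three cases.

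- The average of $\alpha$ over the block exceeds $\sqrt\varepsilon$. There are $\lesssim\varepsilon^{1/2-5/4}$ such blocks, and each contributes at most $\mu(\mathcal I_d)\lesssim\varepsilon$.
- The oscillation of $\dot N$ on the block exceeds $\sqrt\varepsilon$. By Proposition 1(c), these blocks contribute $\lesssim\varepsilon$ in total.
- Otherwise $|\dot N|\le2\sqrt\varepsilon$ on the block. By Proposition 1(c), $\dot Z^\pm$ oscillates by $\lesssim\sqrt\varepsilon$ off a negligible event. So $|\dot Z_j^\pm|\lesssim\sqrt\varepsilon$ at the last step $j$ of the block. By Proposition 1(b), this has measure $\lesssim\varepsilon^{3/2}$ on $\mathcal I_d$.

There are at most $\varepsilon^{-5/4}$ blocks, which proves (b). ∎

### 4.2. Local Brownian structure

Let $\varphi_j$ be the $\mu$-density of $|Y_j|$ at $a_j$, restricted to $i\le n$, and put $\lambda_j=\varphi_j/t_j^3$. For $t_j\ge L^{-1/4}$ we have $\lambda_j=\varepsilon^{o(1)}$. Over durations $O(\varepsilon^{1/400})$, the value $\lambda_j$ changes by a factor $1+o(1)$.

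**Proposition 3.** *Let $I=[k_0,k_1]$ start after time $L^{-1/4}$ and have duration $\ell\in[\tau,4\varepsilon^{1/400}]$. Assume $\omega(I^+)\le\sqrt\varepsilon\,\ell$, and put $\lambda=\lambda_{k_0}$. Off a negligible event,*
$$\dot Z_k^+-\dot Z_{k_0}^+=\sqrt{\lambda\ell}\,B\big((t_k-t_{k_0})/\ell\big)+O(\varepsilon^{1/1000}\sqrt\ell),\qquad k\in I.$$
*Here $B$ is a centered Gaussian process independent of $\mathcal F_{k_0}$, and its covariance is $\min(x,x')+o(1)$ uniformly.*

*Proof.* We use (3.8) and (3.10). By Proposition 1(c), $\Delta\Theta$, $\Delta\dot b$ and all one-step increments of $\dot\xi$ and $\dot a$ have size $\lesssim\varepsilon^{1/4}\sqrt\ell$. So the delay by one step causes only errors of this size.

Let $X$ be the conditional expectation of $\Delta\dot\xi=\dot\xi_k-\dot\xi_{k_0}$ given $\mathcal F_{k_0}$. Up to $O(\delta/h)$, its standard deviation is at most the supremum of $\langle\psi,\Delta\dot O\rangle_\mu$ over $\psi$ in the unit ball of $\mathrm{span}(O_l:l\le k_0)$. Such a $\psi$ is $\mathcal F_{k_0}$-measurable, and off $\mathcal E_{k_0-1}$ it is a bounded multiple of $\hat u$.

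The first term of (3.10) therefore contributes $o(1)(\mathrm{sd}(X)+|\Delta\dot a|)$, up to the errors above. The term $F$ contributes $\lesssim\ell$ off $\mathcal E_{k_0-1}$. On $\mathcal E_{k_0-1}$ it contributes $\lesssim\sqrt{\varepsilon\ell}$, by (3.13). Only $X$ enters the covariance in (3.5). We conclude that
$$\mathrm{sd}(X)+|\Delta\dot a|\lesssim\ell+\varepsilon^{1/4}\sqrt\ell.$$
This gives the stated representation, with $\sqrt{\lambda\ell}\,B=\Delta\dot\xi-X$.

It remains to compute the variances. For any increment within $I$, (3.8), (3.10) and (3.1) give
$$\mathrm{sd}(\Delta\dot\xi)=(1+o(1))\|F\|_\mu+o(\sqrt{\lambda\ell}).$$
By (3.13), only first crossings matter in $\|F\|_\mu$. For these, $|F|$ is the crossing speed up to an error $\lesssim\sqrt\ell$.

Write $\zeta_j=c_j\xi_j+\zeta'$ with $\zeta'$ independent of $\xi_j$. By (3.12), $c_j=o(1)$ and $\mathrm{sd}(\zeta')=o(1)$. An upward crossing at step $j$ means $0<Z_j^\pm\le h\dot Z_j^\pm$, and by (3.6) its speed is $(1\mp\zeta'+o(1))/t_j$. Integrating first over $\xi_j$ gives

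$$\sum_\pm\mathbb E\big[(\dot Z_j^\pm)^2\,1_{\{0<Z_j^\pm\le h\dot Z_j^\pm\}}\big]=(1+o(1))h\lambda_j. \tag{4.2}$$

Hence $\mathrm{sd}(\Delta\dot\xi)^2=\lambda\Delta t+o(\lambda\ell)$, and polarization gives the covariance. ∎

It follows that $(\int_0^\cdot B,B(1))$ converges in law in $C[0,1]\times\mathbb R$ to the same pair for Brownian motion. Tightness holds because $B(x)$ has bounded variance.

## 5. Counting the steps

### 5.1. Comparison with the flow

Put $z_k=(Y_k+N_k-U_k)/a_k$, so that $z_k\in\partial|\dot U_k|$. We interpolate $z$ and $U$ linearly in time.

**Proposition 4.** *One can couple $(A,f)$ with independent particles, one for each index, so that the following holds with probability tending to one. All but $m\varepsilon^8$ indices $i\le n$ satisfy*
$$\sup_{t\le T}\big(|p_i(t)-z_i(t)|+|\bar U_i(t)-U_i(t)|\big)\le\tau^2.$$

*Proof.* Append $d$ independent Gaussian columns to $\hat A$ and call the result $\tilde A$. Suppose that vectors $g_1,\dots,g_{k-1}$ have been constructed. Use their $i$-th entries as the variables of particle $i$, and put
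$$x_k=(O_k(i)/\sqrt m)_i\oplus\delta e_k.$$
Let $v_k$ be the Gram–Schmidt vector of $x_k$, and let $w_k$ be that of $\tilde Av_k$.

Given all products revealed so far, $\tilde A$ is still Gaussian between the orthogonal complements of the revealed directions [3, 1]. So $\tilde A^Tw_k$ is the sum of $\chi_kv_k$, where $m\chi_k^2$ is $\chi^2_{m-k+1}$-distributed, and a fresh Gaussian vector orthogonal to $v_1,\dots,v_k$. Complete the latter independently on their span. This gives a standard Gaussian vector $g_k$, independent of the past. With high probability,

$$\big\|\tilde A^Tw_k-v_k-g_k/\sqrt m\big\|\le C\sqrt{dL/m}\qquad\text{for all }k\le d. \tag{5.1}$$

Let $\Sigma=\Gamma\Gamma^T$ be the covariance of $\xi$, with Cholesky factor $\Gamma$. By the fourth moment bound, the Gram matrix of the $x_k$ differs from $\Sigma$ by $\lesssim d/\sqrt m$ in Frobenius norm, with high probability. A perturbation $E$ with $\|\Sigma^{-1}\|\|E\|_F\le1/2$ changes the Cholesky factor by at most $C\|\Gamma\|\|\Sigma^{-1}\|\|E\|_F$ [15]. Here $\|\Sigma^{-1}\|\le h^{-6}$, $d\le1/h$ and $m^{-1/2}=h^{25}$. So all sampling errors in the next paragraph are $O(h)$, with a large margin.

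Put $\tilde x_k=((1+D\nu)x)_k$. It equals $(t_k\hat u-U_{k-1})/\sqrt m$ up to appended coordinates of norm $O(h^2)$. We have
$$\langle v_l,\tilde x_k\rangle\approx((1+D\nu)\Gamma)_{kl}.$$
The law of large numbers and Gaussian integration by parts give
$$\langle g_l/\sqrt m,\tilde x_k\rangle\approx-\mathbb E[g_lU_{k-1}]=-(D\nu\Gamma)_{kl}-\rho_{k-1}\Gamma_{k-1,l}.$$
Insert these and (5.1) into $\tilde A^T\tilde A\tilde x_k=\sum_{l\le k}\tilde A^Tw_l\,\langle\tilde A^Tw_l,\tilde x_k\rangle$. With $P=O+\xi$ we obtain
$$A^T(t_kf-AU_{k-1})=P_k-\rho_{k-1}P_{k-1}+O(h\sqrt m)$$
in Euclidean norm.

Now $P_k=a_kz_k+h\dot U_k$ and $a_k(1-\rho_k)=1$. Let $\tilde p=A^T(tf-AU)$, and let $\tilde z=z_k$ on $(t_{k-1},t_k]$. Proposition 1(a) and Markov's inequality give, with high probability,
$$\int_0^T\|\tilde p-\tilde z\|^2\lesssim h^2m,\qquad \int_0^T\big(\|\partial_tU\|^2+\|\partial_tz\|^2\big)\lesssim m.$$
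Since $\tilde z\in\partial\|\partial_tU\|_1$, monotonicity of the subdifferential yields
$$\tfrac12\partial_t\|A(\bar U-U)\|^2=\langle\tilde p-p,u-\partial_tU\rangle\le\langle\tilde p-\tilde z,u-\partial_tU\rangle.$$
By Lemma 1, $\|A(\bar U-U)\|^2\lesssim hm$. Both $\bar U$ and $U$ have $o(m)$ nonzero entries. Therefore
$$\int_0^T\big(\|\bar U-U\|^2+\|p-z\|^2\big)\lesssim hm.$$
Apply $\sup F^2\le2\|F\|_{L^2}\|F'\|_{L^2}$ to each coordinate and sum. The squared suprema add up to $\lesssim\sqrt h\,m$. Finally, $\sqrt h/\tau^4$ is of order $\varepsilon^{8.2}$. ∎

### 5.2. Returns of integrated Brownian motion

For a Brownian motion $B$ and an initial state $(\gamma,v)$ with $\gamma\ge0$, put
$$y(x)=-\gamma+vx+\int_0^xB,\qquad \gamma(x)=\max\Big(0,\max_{[0,x]}y\Big)-y(x),\qquad v(x)=v+B(x).$$
So $\gamma(x)$ is the distance of the reflected process from the wall. Let $\mathcal Q=[1,2]\times[-1,1]$.

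We use Sinai's theorem [14] that $\mathbb P(\int_0^xB\ge-1\text{ for all }x\le r)$ is of exact order $r^{-1/4}$ as $r\to\infty$.

**Lemma 4.** *There is an integer $r\ge4$ such that, from every initial state in $\mathcal Q$,*
$$\mathbb P\big((r^{3/2}\gamma(1),r^{1/2}v(1))\in\mathrm{int}\,\mathcal Q\big)\ge2r^{-0.751}.$$

*Proof.* Put $x_1=1-1/r$ and $x_0=x_1-1/2$. The Brownian motion $\tilde B(x)=B(x_1-x)-B(x_1)$, $x\le1/2$, is independent of the path up to $x_0$. We first show that the event

$$\int_0^x\tilde B\ge-r^{-3/2}\ \text{ for all }x\le\tfrac12,\qquad \tilde B(\tfrac12)\in[1,3] \tag{5.2}$$

has probability at least $r^{-1/4-o(1)}$ as $r\to\infty$.

Let $x'=1/(2\log r)$. By Sinai's theorem and the Harris inequality, with probability at least $cr^{-1/4}$ the first condition holds up to $x'$ and $\tilde B(x')\ge\sqrt{x'}$. The event $\tilde B(x')>1$ has probability at most $1/r$. By the reflection principle, $\tilde B$ then stays positive and ends in $[1,3]$ with probability at least $c\sqrt{x'}$.

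Given (5.2), with probability at least $cr^{-1/2}$ we have $\gamma(x_0)=0$ and $v(x_0)-\tilde B(1/2)\in[0,r^{-1/2}]$. Indeed, $v(x_0)$ has a density bounded below on $[1,4]$. Given its value there, $\gamma(x_0)=0$ has probability bounded below, by the support theorem for the Brownian bridge.

On these events $0\le v(x_1)\le r^{-1/2}$ and $\gamma(x_1)\le r^{-3/2}$. By scaling and the support theorem, the remaining time $1/r$ leads into the target set with probability bounded below. The total probability is at least $r^{-3/4-o(1)}$. ∎

### 5.3. Repeated entries in the model

We fix $r$ as in Lemma 4. Put $\ell_j=r^{q-j}\tau$ for $0\le j\le q$, with $q$ chosen so that $\varepsilon^{1/400}/r<\ell_0\le\varepsilon^{1/400}$. Let $j_*$ be the first index with $\ell_j\le\varepsilon^{5/4}$. The distance of a particle from the upper wall is
$$\gamma_k=U_k-Z_k^+-N_k=a_k(1-z_k).$$

**Proposition 5.** *There are at least $c\ell_0/\tau$ disjoint intervals $[s,s+\tau]\subset[0,T]$ for each of which the following hold.*

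(i) *With measure at least $\varepsilon^{4.16}$, we have $|z|\le1-3\tau^2$ on $[s,s+\tau/2]$ and $U(s+\tau)-U(s)\ge3\tau^2$.*

(ii) *With measure at least $\varepsilon^{4.3}$, we have $|z|\le1-3\tau^2$ on $[0,s]$, $z\ge0$ on $[s,s+\tau]$, and $U(s+\tau/2)\ge3\tau^2$.*

*Proof.* We follow particles through consecutive time windows of durations $\ell_0,\ell_1,\dots,\ell_q$, keeping them ever closer to the wall. Throughout, negligible events are discarded.

*First part: a starting time.* Apply Proposition 1(d) at time $T-5\ell_0$. On the resulting event, consider the first step after the first crossing of $Z^+$ at which $\dot Z^+\le0$. It occurs after time $L^{-1/4}$, and just before it $Z^+$ is at its running maximum.

We have $U_k\le\max(0,\max_{j\le k}(Z_j^++N_j))$ and $\max|N|\lesssim\varepsilon$. By Proposition 1(c), at the next point of a time grid of spacing $\ell_0^2$ we have $|\dot Z^+|\lesssim\ell_0$ and $\gamma\lesssim\ell_0^3$. So there is a deterministic grid time $s_{-1}$ at which these two bounds hold with measure $\gtrsim\varepsilon\ell_0^2$. Let $\lambda$ be the value of $\lambda_j$ at that time.

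*Second part: good windows.* For $s_0\in[s_{-1}+\ell_0,s_{-1}+2\ell_0]$ put
$$s_{j+1}=s_j+\ell_j,\qquad I_j=(s_j,s_{j+1}],\qquad \hat I_j=[s_j,s_j+2\ell_j].$$
The intervals $\hat I_j$ are nested. By superadditivity and Markov's inequality, all but a fraction $o(1)$ of the choices of $s_0$ satisfy, for all $j$,

$$\omega(\hat I_j^+)\le\varepsilon^{0.99}\ell_j,\qquad \mathbb E\,\mathrm{Var}_{\hat I_j}(\dot N)^2\le\varepsilon^{1.99}\ell_j,\qquad h\sum_{\hat I_j}\alpha_k\le\varepsilon^{0.99}\ell_j,\qquad \alpha(s_q)\le\varepsilon^{0.99}. \tag{5.3}$$

For at least a fraction $1/2-o(1)$ of the choices, $\hat I_{j_*}$ lies in a block $I$ with $[K]_I\le\varepsilon^{1.49}$. This follows from Proposition 2(b).

On such a block let $w=(1-|K|_I)^{-1}\mathbf 1$, where $|K|_I$ is the restriction of $|K|$ to $I$. The average of $w$ is at most $2$. For $j\ge j_*$ put
$$c_j=h\sum_{k\in I_j}\ \sum_{l\in I,\ t_l\le s_j}|K(k,l)|\,w_l.$$
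As $s_0$ varies, a pair $(k,l)$ occurs in this sum at most $\min(k-l,\ell_j/h)$ times. Hence the average of $c_j$ is at most $C\ell_j[K]_I$. We conclude that at least a quarter of all $s_0$ satisfy (5.3) and

$$c_j\le L^2\varepsilon^{1.49}\ell_j\qquad\text{for all }j\ge j_*. \tag{5.4}$$

Fix such an $s_0$. Split $N=N^{\mathrm{far}}+N^{\mathrm{near}}$ according to whether the increments of $U$ in $N=KU$ occur up to $s_{j_*}$ or later. Put $\beta=\dot N^{\mathrm{far}}(s_q)$. The whole sequence $N^{\mathrm{far}}$ is known at time $s_{j_*}$, and $|\beta|\le\varepsilon^{0.99}$.

Put $\beta_j=0$ for $j<j_*$ and $\beta_j=\beta$ for $j\ge j_*$. Define the *state* at time $s_j$ to be
$$\Big(\frac{\gamma}{\sqrt\lambda\,\ell_j^{3/2}},\ \frac{\dot Z^++\beta_j}{\sqrt{\lambda\ell_j}}\Big).$$
Suppose that this state lies in $\mathcal Q$ and that

$$N-\beta_jt\ \text{ oscillates by }o(\sqrt\lambda\,\ell_j^{3/2})\text{ on the window.} \tag{5.5}$$

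The particle does not reach the lower wall in so short a time. By Proposition 3, its rescaled motion given the past converges in law to the process of Section 5.2. The convergence is uniform in the initial state. So the portmanteau theorem transfers lower bounds for open events, losing at most a factor $2$.

*Third part: coarse windows.* For $j\le j_*$, (5.3) shows that $N$ varies by at most $\varepsilon^{0.99}\ell_j$ on $\hat I_j$. This gives (5.5), and $\beta$ is $o(1)$ in these units. On $[s_{-1},s_0]$ the analogous bounds hold automatically. This first window leads from a state $o(1)$ into $\mathcal Q$ with probability bounded below.

Let $G_j$ be the event that the states at $s_0,\dots,s_j$ all lie in $\mathcal Q$. Lemma 4 gives
$$\mu(G_{j_*})\gtrsim\varepsilon\ell_0^2(\ell_{j_*}/\ell_0)^{0.751}\ge\varepsilon^{1.95}.$$

*Fourth part: the distant past.* Let $\mathcal N$ be the event that $\dot N^{\mathrm{far}}$ oscillates by more than $\varepsilon^{0.01}\sqrt{\ell_j}$ on $\hat I_j$ for some $j\ge j_*$. This event is known at time $s_{j_*}$.

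Given the past and $G_{j_*}$, the particle has no contact in $\hat I_{j_*}$ with probability bounded below. In that case $N=N^{\mathrm{far}}$ there. So (5.3) and Chebyshev's inequality give $\mu(G_{j_*}\cap\mathcal N)\lesssim\varepsilon^{1.97}$. This is much smaller than $\mu(G_{j_*})$, and we remove $\mathcal N$ from $G_j$ for $j\ge j_*$.

*Fifth part: the recent past.* Let $j\ge j_*$ and consider a particle in $G_j$. By Proposition 1(c), $|\dot Z^++\dot N^{\mathrm{far}}|\lesssim\sqrt{\ell_{j'}}$ on $I_{j'}$ for $j_*\le j'\le j$. Moreover,
$$|\dot U_k|\le|\dot Z_k^++\dot N_k^{\mathrm{far}}|+\sum_{t_l>s_{j_*}}|K(k,l)||\dot U_l|.$$
Hence $|\dot U_k|\lesssim\varepsilon^{5/8}w_k$ on $(s_{j_*},s_{j+1}]$.

Let $W$ be the total variation of $N^{\mathrm{near}}$ on $I_j$. Separating the increments of $U$ inside $I_j$ from the earlier ones gives
$$W\lesssim\|K\|_*(\ell_j^{3/2}+W)+\varepsilon^{5/8}c_j.$$
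By (5.4),
$$W\lesssim\varepsilon\ell_j^{3/2}+\varepsilon^{2.115}\ell_j\lesssim\varepsilon^{0.015}\ell_j^{3/2},$$
because $\sqrt{\ell_j}\ge\sqrt\tau$ and $\sqrt\tau$ is of order $\varepsilon^{2.1}$. Together with the removal of $\mathcal N$, this proves (5.5). Lemma 4 therefore applies to all remaining windows, and
$$\mu(G_q)\gtrsim\varepsilon\ell_0^2(\tau/\ell_0)^{0.751}\ge\varepsilon^{4.158}.$$

*Last part: conclusion.* Put $s=s_q$. From a state in $\mathcal Q$, the Brownian event that $\gamma>1/2$ on $[0,1/2]$ and $\max_{[0,1]}y>1$ has probability bounded below. Since $\sqrt\lambda\,\tau^{3/2}\gg\tau^2$, this proves (i).

For (ii), take the particles with an upward crossing of $Z^+$ in $[s+\tau/8,s+\tau/4]$ that are not in $\Xi_k$, where $t_k=s+\tau$. By symmetry we may assume from the outset that the upper wall carries at least half of $\varphi_j$. If it does not, condition (ii) is obtained with the opposite signs, which serves equally well in Lemma 2. By (4.2) and Proposition 1(b), these particles have measure $\gtrsim\tau$.

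For them $Z^\pm\le-c\tau$ on $[0,s]$, and $Z^+(s+\tau/2)\ge c\tau$. The sequence $N$ starts from zero at the crossing and varies by at most $\varepsilon^{0.99}\tau$. This proves (ii).

Finally, the admissible values of $s_0$ contain a $2\tau$-separated subset of size at least $c\ell_0/\tau$. ∎

In (ii) and below, the sign of the particle may be reversed. Lemma 2 is invariant under replacing column $l$ by its negative.

### 5.4. Proof of Theorem 1

Use the coupling of Proposition 4. The particles are independent. By Chernoff's inequality, with high probability each interval of Proposition 5 has at least $m\varepsilon^{4.16}/2$ indices satisfying (i) and at least $m\varepsilon^{4.3}/2$ satisfying (ii). Removing the $m\varepsilon^8$ exceptional indices leaves at least half of each set.

Let $i$ satisfy (i) and let $l$ satisfy (ii) for the interval $[s,s+\tau]$. Then $|p_i|<1$ on $[s,s+\tau/2]$ and $\bar U_i(s+\tau)>\bar U_i(s)$. So $i$ enters at a first time $t^*\in(s+\tau/2,s+\tau]$.

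By Lemma 1 and (ii), the hypotheses of Lemma 2 hold, and no other index enters at $t^*$. Different pairs of an interval and an index thus give different steps. Their number is at least
$$c\,m\,\varepsilon^{4.16}\,\ell_0/\tau\ \ge\ c\,m\,\varepsilon^{-0.0375}=c\,m^{1+1.5\cdot10^{-5}}.$$
All these steps occur before $T=o(1)$, so Lemma 1 gives the remaining statements. ∎

## 6. Conclusions & Outlook

Under (2.1), the aISS method takes at least $m^{1+c}$ steps on a typical Gaussian problem, although only $o(m)$ columns are involved in these steps. Small supports therefore do not imply few iterations, and no bound of the form $m(\log m)^C$ can hold in this model.

We have not determined the true order of growth. Our exponent is limited by the precision of the coupling and by the range of scales on which we control the feedback. The argument also says nothing about problem sizes met in computations.

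If the Brownian picture remained valid down to the time $1/m$ between entries of new columns, each affected index would enter about $m^{1/4}$ times. This suggests $m^{5/4+o(1)}$ steps, but it is only a heuristic. A polynomial upper bound under (2.1) is not proved here.
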